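# Capacity Amplification and the Limits of Converse Results for Secure Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how accurate converse results can be for keyless secure index coding, where individual messages are protected from receivers and eavesdroppers. Take any problem in which every message is requested, with broadcast rate (reciprocal symmetric capacity) $\beta$. For any integer $K\ge2$, we transform it into a problem with broadcast rate exactly $d+\beta/K$. Here $d=2$ if every message must again be requested, and $d=1$ otherwise. The identity includes $\beta=\infty$. It holds for linear codes, for vanishing error and normalized leakage, and for the secure polymatroidal bound. For zero error and zero leakage we prove a gap version. As a result, the polymatroidal bound can approach $1/d$ on feasible problems whose capacity approaches $0$, and no algorithm can distinguish capacity $0$ from capacity above $1/d-\epsilon$. Both constants are optimal: the capacity never exceeds $1$, and when every message is requested, a polynomial-time test decides whether it is at least $1/2$.

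## I. Introduction

In index coding [1], [2], a server sends one codeword to several receivers, each of which already holds some of the messages. In secure index coding [3]–[5], certain parties must also learn nothing about certain individual messages. The two requirements may conflict, in which case the problem is infeasible and its capacity is zero.

Liu, Ong, Sadeghi, Aboutorab and Sharififar [6] treated receivers and eavesdroppers in a single model. They derived an acyclic chain bound from the secure polymatroidal (S-PM) bound of [5], and they showed that security also bounds the rate of every code from below. A basic question is how close these bounds, or any future ones, can come to the capacity.

For ordinary index coding, the polymatroidal bound is not always tight [7], and linear codes can lose a polynomial factor on problems of vanishing capacity [8]. Exact rate questions are undecidable [9], [10]. These results leave room for a computable bound whose additive error is always small. They also leave room for a simple theory at high rates, since rate $1/2$ has an elementary characterization in the absence of security [11], [12].

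We show that neither is available for secure index coding, except at the highest rates. The idea is to let decoding constraints bound an information quantity from below while security constraints bound it from above. This forces every code, whatever its rate, to contain a copy of a given problem at scale $1/K$. The copy costs almost no rate, but it decides feasibility.

The paper is organized as follows. Section II gives the model. Section III proves the amplification identity $\beta\mapsto d+\beta/K$ for the linear capacity, the vanishing-leakage capacity and the S-PM bound. Section IV treats zero error and zero leakage, where we turn the achievability of any rational rate into a gap between $0$ and $1/d-\epsilon$. Section V characterizes rate $1/2$ when every message is requested. Section VI applies the amplification to known examples and known undecidable problems. In particular, the best worst-case additive error with which an algorithm can estimate the secure capacity is exactly $1/2$ in general, and exactly $1/4$ when every message is requested.

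We write $[a]=\{1,\dots,a\}$, $[0:a]=\{0,\dots,a\}$, and $S^c$ for the complement of a message set $S$. Logarithms are binary. For a set function $g$, let $g(S\mid T)=g(S\cup T)-g(T)$. Commas in arguments denote unions, and braces around singletons are often omitted.

## II. System Model and Preliminaries

### A. System Model and Problem Setup

The messages $X_1,\dots,X_n$ are independent and uniform on an alphabet $\mathcal X$ of size $q\ge2$. A problem $\Pi$ is a list of parties $(W_i\mid A_i,P_i)$, each given by three disjoint subsets of $[n]$. Party $i$ knows $X_{A_i}$, requests $X_{W_i}$, and is prohibited from each message in $P_i$. A party with $W_i=\emptyset$ is an eavesdropper. We assume that some $W_i$ is nonempty, and call $\Pi$ *fully requested* if $\bigcup_iW_i=[n]$.

A *code* is a deterministic encoder $\phi:\mathcal X^n\to[M]$ whose output $Y$ satisfies, for every party $i$,
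$$H(X_{W_i}\mid Y,X_{A_i})=0,\qquad I(X_j;Y\mid X_{A_i})=0\quad(j\in P_i).\tag{1}$$
Its rate is $\log q/\log M$. Each symmetric capacity below is a supremum of rates, and is $0$ if no positive rate is achievable.

- $C$ allows all codes.
- $C_{\rm bin}$ allows codes with $q$ a power of two. This is the model of [6].
- $C_{\mathbb F}$ allows linear codes with $\mathcal X=\mathbb F^t$, for a finite field $\mathbb F$ and any $t$.
- $\bar C$ allows sequences of encoders with $q\to\infty$ whose error probabilities and normalized leakages $I(X_j;Y\mid X_{A_i})/\log q$ tend to zero.

### B. Polymatroids and Some Existing Results

For each party $i$ and each $j\in W_i\cup P_i$, form the pair $(j,A_i^c\setminus j)$. It is a *decoding pair* if $j\in W_i$ and a *security pair* if $j\in P_i$. Conversely, any lists of pairs $(j,B)$ with $j\notin B$ define a problem, with one party per pair.

A polymatroid is a monotone submodular set function vanishing on $\emptyset$. We say that $T$ *spans* $j$ if $g(j\mid T)=0$. Adding $j$ to any superset of $T$ then leaves $g$ unchanged. A polymatroid $g$ is *admissible* for $\Pi$ if

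- $g(j)=g(j\mid B)=1$ for every decoding pair $(j,B)$;
- $g(j\mid B)=0$ for every security pair $(j,B)$.

The *profile* of an encoder, possibly stochastic, is $g(S)=I(X_S;Y\mid X_{S^c})/\log q$. For $j\notin B$,
$$g(j\mid B)=1-H(X_j\mid Y,X_{(B\cup j)^c})/\log q .$$
Thus a profile is a polymatroid, and it is admissible exactly when (1) holds.

After normalization, the S-PM bound [6, Proposition 1] is given by
$$1/C_{\rm S\text{-}PM}=\inf\{g([n]):g\text{ admissible}\},\qquad \inf\emptyset=\infty.$$
In [6] the security condition omits $W_i$ from the conditioning set, which is equivalent given the decoding conditions. By Fano's inequality,
$$\max(C_{\rm bin},C_{\mathbb F})\le C\le\bar C\le C_{\rm S\text{-}PM}\le1.$$
The secure acyclic chain and acyclic subgraph bounds of [5], [6] are consequences of admissibility, so they are at least $C_{\rm S\text{-}PM}$.

Define the dual $g^*(S)=|S|+g(S^c)-g([n])$. Then $g^{**}=g$, and a profile satisfies
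$$g^*(S)=H(X_S\mid Y)/\log q.\tag{2}$$
A set function is *almost entropic* if it is a limit of entropy functions $S\mapsto H(Z_S)$ of finite random variables. We use three known facts.

- **(E1)** Almost entropic functions form a closed convex cone. They are closed under restriction and under contraction $f\mapsto f(\cdot\mid T)$ [13, Section 1 and Lemma 1].
- **(E2)** Consider the cosets $Z_j$ of a uniform element of a finite group with respect to given subgroups. Positive multiples of their entropy functions are dense in this cone [14].
- **(E3)** If $f$ is almost entropic, so is its tight part $S\mapsto f(S)-\sum_{j\in S}f(j\mid j^c)$ [13, Theorem 1].

Call $g$ *$\mathbb F$-linear* if $g(S)=\frac1t\dim\sum_{j\in S}V_j$ for some integer $t\ge1$ and subspaces $V_j$ over $\mathbb F$ of dimension at most $t$. The next lemma uses standard arguments, given in Appendix A.

**Lemma 1.** A polymatroid $g$ is a limit of profiles of deterministic encoders if and only if $g^*$ is almost entropic. The infimum of $g([n])$ over admissible $g$ of this kind is $1/\bar C$, and binary alphabets suffice to achieve $\bar C$. The infimum over admissible $\mathbb F$-linear $g$ is $1/C_{\mathbb F}$.

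## III. Capacity Amplification

Fix $K\ge2$ and $d\in\{1,2\}$. We first define an auxiliary problem, the *frame*. It comes with $dK+1$ *slots*, one of which is numbered $0$. Each message $v$ has a set $\Lambda(v)$ of at most $K$ slots, in which our code will transmit it. Put $\Lambda(T)=\bigcup_{v\in T}\Lambda(v)$. The frame also has a distinguished message set $E$ and distinguished messages $b,z,w$.

**Definition 1 (Frames).** For $d=1$, the slots are $[0:K]$.

- The messages are $e_k,c_k$ for $k\in[0:K]$, with $\Lambda(e_k)=\{k\}$ and $\Lambda(c_k)=[0:K]\setminus k$.
- The decoding pairs are $(c_k,\{e_k\})$.
- The security pairs are $(c_k,\{e_l:l\ne k\})$, and $(e_l,\{c_k\})$ for $l\neq k$.
- We set $E=\emptyset$, $b=c_0$, $z=e_0$ and $w=c_1$.

For $d=2$, slots and indices lie in $\mathbb Z_{2K+1}$.

- The messages are $c_k$, with $\Lambda(c_k)=\{k-K,\dots,k-1\}$.
- The decoding pairs are $(c_{k-K},\{c_k,c_{k+1}\})$.
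- The security pairs are $(c_{k+l},\{c_k,c_{k+K}\})$ for $0<l<K$.
- We set $E=\{c_0\}$, $b=c_{K+1}$, $z=c_1$ and $w=c_K$.

Without its security pairs, the second frame is the complement of an odd cycle, whose broadcast rate is $2+1/K$ [11]. The security pairs fix the relevant information quantities without any assumption on the rate.

**Lemma 2.** Every polymatroid $G$ that is admissible for the frame satisfies
$$G(E)=d-1,\qquad G(z\mid E)=1/K,\qquad G(w\mid z)\le1-1/K.$$
Moreover, $E\cup\{b,z\}$ spans every message.

*Proof.* Let $d=1$ and write $e_{-k}=\{e_l:l\ne k\}$. The message $c_k$ and the set $e_{-k}$ span each other. Hence $G(e_{-k})=1$, and
$$G(e_k\mid e_{-k})=G(e_k\mid c_k)=G(e_k)$$
by the decoding pair. By submodularity, $G$ is therefore additive on $\{e_0,\dots,e_K\}$. Any $K$ of the numbers $G(e_k)$ sum to $1$, so each is $1/K$. It follows that $G(c_1\mid e_0)\le\sum_{l=2}^KG(e_l)=1-1/K$. Finally, $\{c_0,e_0\}$ spans every $e_l$, and hence every $c_k$.

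Let $d=2$, so that $G(c_k)=1$ for all $k$. Put $\delta_k=G(c_k\mid c_{k-1})$. The decoding pair $(c_{k-1-K},\{c_{k-1},c_k\})$ gives
$$G(c_{k-1-K},c_{k-1})=2,\qquad G(c_k\mid c_{k-1-K},c_{k-1})=\delta_k .$$
The messages $c_{k-1-K}$ and $c_{k-1}$ span all messages between them. By submodularity, $G(c_k\mid T)=\delta_k$ whenever
$$c_{k-1}\in T\subseteq\{c_{k-1-K},\dots,c_{k-1}\}.$$
The chain rule now gives, for every $l$,
$$\sum_{k=l+1}^{l+K}\delta_k=G(c_{l+1},\dots,c_{l+K}\mid c_l)=G(c_{l+K}\mid c_l)=1.$$
Subtracting consecutive equations yields $\delta_k=\delta_{k+K}$. Since $K$ is coprime to $2K+1$, every $\delta_k$ equals $1/K$. Thus $G(c_K\mid c_1)\le\delta_2+\dots+\delta_K=1-1/K$. Finally, $\{c_1,c_{K+1}\}$ spans $c_2,\dots,c_K$, and $\{c_{K+1},c_0\}$ spans $c_{K+2},\dots,c_{2K}$. ∎

**Definition 2 (Amplified problem).** Let $\Pi$ be fully requested, with $n$ messages. Take one copy of the frame for each $j\in[n]$, and write $v^j$ for the $j$th copy of $v$. If $0\notin\Lambda(v)$, identify all copies of $v$. Thus $E$ and $b$ are shared, while $z$ and $w$ are not. Write $z^S=\{z^j:j\in S\}$.

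The problem $\Pi^{d,K}$ has the pairs of every copy of the frame, together with

1. the decoding pair $(b,E\cup z^{[n]})$;
2. the decoding pair $(w^j,E\cup z^B)$ for each decoding pair $(j,B)$ of $\Pi$;
3. the security pair $(z^j,E\cup z^B)$ for each security pair $(j,B)$ of $\Pi$.

Let $V$ be its message set, and put $O=V\setminus(E\cup z^{[n]})$. Then $|V|=(n+1)(K+1)$ for $d=1$, and $|V|=(n+1)K+1$ for $d=2$. The problem $\Pi^{2,K}$ is fully requested.

**Lemma 3.** If $G$ is admissible for $\Pi^{d,K}$, then $g(S)=K\,G(z^S\mid E)$ is admissible for $\Pi$. Moreover,
$$G(V)=d+g([n])/K,\tag{3}$$
$$K\,G^*(z^S\mid O)=(K-1)|S|+g^*(S).\tag{4}$$

*Proof.* The function $g$ is a polymatroid, and $g(j)=1$ by Lemma 2. Item 3 gives its security conditions. For a decoding pair $(j,B)$, item 2 gives
$$1=G(w^j\mid E,z^B)\le G(z^j\mid E,z^B)+G(w^j\mid z^j)\le\frac{g(j\mid B)}K+1-\frac1K .$$
Hence $g(j\mid B)=1$.

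By Lemma 2, the set $E\cup\{b\}\cup z^{[n]}$ spans $V$. Item 1 then gives $G(V)=1+G(E)+G(z^{[n]}\mid E)$, which is (3). Equation (4) follows from
$$G^*(z^S\mid O)=|S|+G(E,z^{S^c})-G(E,z^{[n]})=|S|+\frac{g(S^c)-g([n])}K.\qquad∎$$

For $T\subseteq V$, let $J(T)$ be the set of $j$ such that $T$ contains some $v^j$ with $0\in\Lambda(v)$.

**Lemma 4.** For a polymatroid $g$ on $[n]$, define
$$G(T)=\frac{|\Lambda(T)\setminus\{0\}|+g(J(T))}{K}.\tag{5}$$
If $g$ is admissible for $\Pi$, then $G$ is admissible for $\Pi^{d,K}$ and (3) holds. If $g$ is the profile of a deterministic encoder $\phi$ with parameters $(q,M)$, then $G$ is the profile of one with parameters $(q^K,q^{dK}M)$. This encoder is linear if $\phi$ is.

*Proof.* Both terms in (5) are polymatroids, and (3) is immediate. Suppose $g$ is admissible. Since $g(j)=1$, within a single copy of the frame we have $G(T)=|\Lambda(T)|/K$. In each decoding pair $(v,T)$ of the frame, $\Lambda(v)$ has $K$ slots and is disjoint from $\Lambda(T)$. In each security pair, $\Lambda(v)\subseteq\Lambda(T)$. So all conditions of the frame hold.

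Next, $\Lambda(z)\subseteq\Lambda(E)\cup\{0\}$. The sets $\Lambda(b)$ and $\Lambda(w)$ have $K$ slots each and are disjoint from $\Lambda(E)$. Therefore $G(b\mid E,z^{[n]})=1$, and
$$G(w^j\mid E,z^B)=\frac{K-1+g(j\mid B)}K,\qquad G(z^j\mid E,z^B)=\frac{g(j\mid B)}K.$$
This proves admissibility.

For the encoder, regard $\mathcal X$ as an abelian group and let the new messages lie in $\mathcal X^K$. Assign a different coordinate $X_{v,k}$ of message $v$ to each slot $k\in\Lambda(v)$, ignoring any coordinates left over. Send
$$Y_k=\sum_{v\in V:\,k\in\Lambda(v)}X_{v,k}\quad(k\ne0),\qquad Y_0=\phi(U_1,\dots,U_n),$$
where $U_j$ is the sum of $X_{v,0}$ over all $v\in V$ with $J(v)=\{j\}$.

The slots use independent coordinates, so $H(Y\mid X_{T^c})=\sum_kH(Y_k\mid X_{T^c})$. A slot $k\neq0$ contributes $\log q$ if $k\in\Lambda(T)$, and $0$ otherwise. The vector $U$ is uniform. Given $X_{T^c}$, its part $U_{J(T)^c}$ is known and $U_{J(T)}$ remains uniform. So slot $0$ contributes $g(J(T))\log q$. Dividing by $K\log q$ gives (5). ∎

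We can now state the main result.

**Theorem 1 (Capacity amplification).** Let $\Pi$ be fully requested. For each $C_\star\in\{C_{\rm S\text{-}PM},\bar C,C_{\mathbb F}\}$,
$$C_\star(\Pi^{d,K})=\frac{K\,C_\star(\Pi)}{dK\,C_\star(\Pi)+1}.\tag{6}$$
For $C$ and $C_{\rm bin}$, the left side is at least the right side.

*Proof.* In reciprocal form, (6) says $1/C_\star(\Pi^{d,K})=d+\beta/K$, where $\beta=1/C_\star(\Pi)$. Lemmas 1 and 4 give "$\ge$" in (6) for all five quantities. Lemma 3 gives "$\le$" for $C_{\rm S\text{-}PM}$. It remains to show that the map $G\mapsto g$ of Lemma 3 preserves the two classes in Lemma 1.

Suppose $G$ is represented by subspaces with normalization $t$. Take the subspaces of the messages $z^j$ modulo the subspace of $E$. They have dimension $t/K$, and they represent $g$ with normalization $t/K$.

Suppose $G^*$ is almost entropic. By (E1) and (4), so is $f(S)=(K-1)|S|+g^*(S)$. Since $g^*(j\mid j^c)=1-g(j)=0$, the tight part of $f$ is $g^*$. By (E3), $g^*$ is almost entropic. ∎

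**Example 1.** Let $f$ be the rank function of a matroid on $[n]$ without coloops. Define $\Pi_f$ as follows. For every $A$ and every $j\notin A$, there is a party knowing $A$. It requests $j$ if $f(j\mid A)=0$, and is prohibited from $j$ otherwise. This problem is fully requested, and its only admissible polymatroid is $f^*$.

Take the Vámos matroid, which has $n=8$ and rank $4$. Its rank function violates the Zhang–Yeung inequality [15], so it is not almost entropic. Thus $\bar C(\Pi_f)=0$ and $C_{\rm S\text{-}PM}(\Pi_f)=1/4$. By Theorem 1, the fully requested problem $\Pi_f^{2,K}$, which has $9K+1$ messages, satisfies
$$\bar C=0,\qquad C_{\rm S\text{-}PM}=\frac{K}{2K+4}.$$

**Remark 1.** By (3), every code for $\Pi^{d,K}$ satisfies $d\le H(Y)/\log q\le d+n/K$. This is an extreme form of the observation in [6] that security limits how much the server can transmit.

## IV. Amplification with Zero Error and Zero Leakage

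Fact (E3) involves a limit, so it does not produce a code satisfying (1) exactly. We avoid it by modifying the problem before amplification.

It is convenient to describe parties by their side information. The rule $A\to v$ is a party that knows $A$ and requests $v$. The rule $v\perp A$ is a party that knows $A$ and is prohibited from $v$. Variables $\xi_v$ with values in $\mathcal X$ *obey the rules* if

- $\xi_v$ is a function of $\xi_A$ whenever $A\to v$;
- $\xi_v$ is uniform and independent of $\xi_A$ whenever $v\perp A$.

The next lemma uses the difference encoding from the equivalence between network and index coding [16], [17].

**Lemma 5.** In any code, the messages obey the rules conditioned on any value of $Y$. Conversely, let $\Phi\subseteq[n]$, and let $\xi_1,\dots,\xi_n$ be functions of $X_\Phi$ with $\xi_v=X_v$ for $v\in\Phi$. If they obey the rules, there is a code with $M=q^{n-|\Phi|}$.

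*Proof.* By (1), each relevant $H(X_v\mid Y,X_A)$ is $0$ or $\log q$. These are the extreme values, so they are attained for every value of $Y$. For the converse, regard $\mathcal X$ as an abelian group and send $Y=(X_v-\xi_v)_{v\notin\Phi}$. This is independent of $X_\Phi$, so $H(X_v\mid Y,X_A)=H(\xi_v\mid\xi_A)$. ∎

For positive integers $\lambda,\nu$, a *$(\lambda,\nu)$ code over $p$* is a code with $q=p^\lambda$ and $M\le p^\nu$. One exists for some $p\geq2$ exactly when some code has rate at least $\lambda/\nu$, as is seen by using that code $\lambda$ times. Feasibility is the case $(\lambda,\nu)=(1,n)$.

**Definition 3.** Given any problem $\Pi$ and $(\lambda,\nu)$, define $\hat\Pi$ as follows. Its *base messages* are $x_{j,l}$ for $j\in[n]$ and $l\in[\lambda]$, two messages $r,\sigma$, and $y_k,y_k'$ for $k\in[\nu]$. Put
$$x_A=\{x_{j,l}:j\in A,\ l\in[\lambda]\},\quad y=\{y_1,\dots,y_\nu\},\quad \Phi=x_{[n]}\cup\{r\},\quad \Phi^+=\Phi\cup\{\sigma\}.$$
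The rules are these.

1. For distinct $u,v\in\Phi^+$: $\ \Phi^+\setminus v\to v$ and $v\perp\Phi^+\setminus\{u,v\}$.
2. For each $k$: $\ x_{[n]}\to y_k$, $\ \{y_k,r\}\to y_k'$, $\ \{y_k',r\}\to y_k$ and $y_k'\perp\{y_k\}$.
3. For each party $i$ of $\Pi$ and each $l$: $\ y\cup x_{A_i}\to x_{j,l}$ if $j\in W_i$, and $x_{j,l}\perp y\cup x_{A_i}\cup\{x_{j,1},\dots,x_{j,l-1}\}$ if $j\in P_i$.
4. Each base message $v$ has two further messages $\dot v,\ddot v$, with $\{u\}\to u'$ for all distinct $u,u'\in\{v,\dot v,\ddot v\}$.

By item 4, $\hat\Pi$ is fully requested. It has $\kappa=2n\lambda+6\nu+5$ messages outside $\Phi$.

**Theorem 2.** Let $\Pi$ be any problem, and let $\Pi'=\hat\Pi^{d,K}$.

(a) If $\Pi$ has a $(\lambda,\nu)$ code over $p$, then $\Pi'$ has a code with alphabet size $p^K$ and rate $K/(dK+\kappa)$.

(b) Suppose that an encoder of any rate, possibly stochastic, satisfies (1) for $\Pi'$ with alphabet size $q$. Then $\Pi$ has a $(\lambda,\nu)$ code over some divisor $p\ge2$ of $q$.

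*Proof.* (a) Write the code as $\phi=(\phi_1,\dots,\phi_\nu)$ over $\mathbb Z_p$, applied to the messages $x_{[n]}$. Let $\xi_\sigma$ be the sum of the messages in $\Phi$. Set $\xi_{y_k}=\phi_k$, $\xi_{y_k'}=\phi_k+X_r$ and $\xi_{\dot v}=\xi_{\ddot v}=\xi_v$. These variables obey the rules of $\hat\Pi$. Apply Lemma 5 and then Lemma 4.

(b) We proceed in three steps.

*Step 1: conditioning.* Let $G$ be the profile of the encoder, and let $g$ be given by Lemma 3. For each message $v$ of $\hat\Pi$, put $Z_v=X_{z^v}$. Put $\Omega=(Y,X_O)$ and $s=(\log q)/K$. For $v\notin A$, equations (2) and (4) give
$$H(Z_v\mid Z_A,\Omega)=s\big[K-g(v\mid(A\cup v)^c)\big].$$
This equals $\log q$ if $v\perp A$. It equals $(K-1)s$ if $A\to v$ or $A=v^c$. In particular, $I(Z_r;Z_{r^c}\mid\Omega)=s>0$.

From now on, condition on a value of $\Omega$ for which $I(Z_r;Z_{r^c})>0$. Maximal conditional entropy and zero conditional mutual information hold for each value of $\Omega$ separately. Therefore:

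- (i) if $v\perp A$, then $Z_v$ is uniform on $q$ values and independent of $Z_A$;
- (ii) if $A\to v$, then $I(Z_v;Z_{v^c}\mid Z_A)=0$.

*Step 2: common parts.* We use the double Markovity argument of [18]. For a base message $v$, let $U_v$ be the conditional distribution of $Z_{\ddot v}$ given all the other $Z$ variables. It is a random variable with finitely many values. Apply (ii) to $\{v\}\to\ddot v$ and $\{\dot v\}\to\ddot v$. This shows that $U_v$ is also the conditional distribution of $Z_{\ddot v}$ given $Z_v$ alone, and given $Z_{\dot v}$ alone. In particular, it is a function of either one. Hence
$$H(U_v)\ge I(U_v;Z_{\ddot v})=I(Z_v;Z_{\ddot v})=I(Z_v;Z_{v^c})\ge H(U_v).$$
The first equality holds because $U_v$ is a sufficient statistic, and the second is (ii) for $\{\ddot v\}\to v$. Consequently
$$H(U_v)=I(Z_v;Z_{v^c}),\qquad I(Z_v;Z_{v^c}\mid U_v)=0.\tag{7}$$

For a rule $A\to v$ among base messages, we obtain
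$$H(U_v)=I(Z_v;Z_A)=I(U_v;U_A).$$
The last equality replaces each $Z_u$ by its function $U_u$, one at a time, using the second part of (7). So $U_v$ is a function of $U_A$. For a rule $v\perp A$, property (i) shows that $U_v$ is independent of $U_A$.

*Step 3: recovering the code.* By item 1, any $|\Phi|$ of the variables $U_v$, $v\in\Phi^+$, are independent and determine the remaining one. As in [19], this forces uniformity. Indeed, a tuple $(u_v)$ in their support has probability $\prod_{v\ne v_0}\Pr(U_v=u_v)$ for every $v_0$. So $\Pr(U_v=u_v)$ does not depend on $v$. Since $|\Phi|\ge2$, the variables are pairwise independent, and any values of two of them occur together. Hence all are uniform on the same number $p$ of values.

By (7) and the choice of conditioning, $p\ge2$. Since $U_r$ is a uniform function of the uniform variable $Z_r$, the number $p$ divides $q$.

Now use item 2. The variable $U_{y_k'}$ is independent of $U_{y_k}$ and is a function of $(U_{y_k},U_r)$. Fixing a value of $U_{y_k}$ shows that $U_{y_k'}$ takes at most $p$ values. The variable $U_{y_k}$ is a function of $U_{x_{[n]}}$, so it is independent of $U_r$. It is also a function of $(U_{y_k'},U_r)$. Fixing a value of $U_r$ shows that $U_{y_k}$ takes at most $p$ values.

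Thus $U_y$ is a deterministic function of the independent uniform variables $U_{x_{j,l}}$, with at most $p^\nu$ values. By item 3 and the chain rule, it satisfies (1) for $\Pi$. ∎

## V. Secure Index Coding at Rate One Half

This section shows that $d=2$ is best possible for fully requested problems. The test below extends the alignment test of [11], [12] by one rule for security.

**Definition 4.** Start with the partition of $[n]$ into singletons, and apply the following rules until nothing changes.

1. If $(j,B)$ is a decoding pair, merge any two classes that meet $B$.
2. If $(j,B)$ is a security pair and $B\ne\emptyset$ lies within one class, merge that class with the class of $j$.

A *conflict* is a decoding pair $(j,B)$ with $B\ne\emptyset$ such that $B\cup j$ lies within one final class.

There are at most $n-1$ merges, so conflicts can be detected in polynomial time.

**Theorem 3.** Let $\Pi$ be fully requested, and let $C_\star$ be any of $C_{\rm bin},C_{\mathbb F},C,\bar C,C_{\rm S\text{-}PM}$. If there is a security pair $(j,\emptyset)$, then $C_\star=0$. Otherwise:

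(a) If every decoding pair has $B=\emptyset$, then $C_\star=1$.

(b) If some decoding pair has $B\neq\emptyset$ and there is no conflict, then $C_\star=1/2$.

(c) If there is a conflict, then $C_\star\le(n-1)/(2n-1)$.

*Proof.* Every admissible $g$ has $g(j)=1$ for all $j$, so none exists if there is a security pair $(j,\emptyset)$. In case (a), send the sum of all messages.

In the other cases, an admissible $g$ satisfies $g([n])\ge g(B)+1\ge2$ for some decoding pair. In case (b), take a sufficiently large finite extension $\mathbb E$ of $\mathbb F$, with $\mathbb F=\mathbb F_2$ for $C_{\rm bin}$. Assign pairwise linearly independent vectors in $\mathbb E^2$ to the classes. Multiply each message by the vector of its class and send the sum. The profile at $S$ is the smaller of $2$ and the number of classes meeting $S$. It is admissible by the two rules and the absence of conflicts.

In case (c), let $g$ be admissible and put $\eta=g([n])-2\ge0$. For intersecting sets $S,S'$, submodularity gives
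$$g(S\cup S')-1\le(g(S)-1)+(g(S')-1).\tag{8}$$
We claim that every class $T$, at every stage, satisfies $g(T)-1\le(|T|-1)\eta$. This holds for singletons.

Suppose rule 1 merges $T\ni u$ and $T'\ni v$, where $u,v\in B$. Then $g(u,v)\le g(B)\le1+\eta$, and two applications of (8) prove the claim for $T\cup T'$. Suppose rule 2 merges $T\supseteq B$ and $T'\ni j$. Then $g(T\cup j)=g(T)$, and one application of (8) suffices.

A class containing a conflict has $g(T)\ge2$. Hence $\eta\ge1/(n-1)$, which gives (c). ∎

So the S-PM bound is exact for a fully requested problem whenever it exceeds $1/2-1/(4n-2)$. Example 1 shows that the order $1/n$ of this margin is optimal.

## VI. Limits of Converse Results

We first obtain explicit separations. The constant $1/d$ in each is optimal, by Theorem 3 for $d=2$ and by $C_{\rm S\text{-}PM}\le1$ for $d=1$.

**Theorem 4.** Let $d\in\{1,2\}$ and $\epsilon>0$. Each of the following holds for some problem, which is fully requested if $d=2$.

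(a) $0<C_{\rm bin}\le\bar C<\epsilon$, while $C_{\rm S\text{-}PM}>1/d-\epsilon$.

(b) $C_{\mathbb F}=0$ for every finite field $\mathbb F$, while $C_{\rm bin}>1/d-\epsilon$.

(c) $C_{\rm bin}=0$, while $\bar C\ge C>1/d-\epsilon$.

*Proof.* (a) Appendix B constructs fully requested problems $\Pi_L$ with $C_{\rm bin}>0$, $C_{\rm S\text{-}PM}\ge1/20$, and $\bar C\to0$ as $L\to\infty$. Choose $K$ with $K/(dK+20)>1/d-\epsilon$, then choose $L$ with $K\bar C(\Pi_L)<\epsilon$. Apply Theorem 1.

For (b) and (c), consider an acyclic network whose sources and edges share one alphabet. By adding direct links to new sinks, assume that every source is demanded. Define a fully requested problem with one message per source and per edge. For each node, include the rule $A\to v$, where $A$ is its set of inputs and $v\notin A$ is any outgoing edge or demanded source. For each source $v$, include $v\perp A$, where $A$ is the set of other sources.

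By Lemma 5, this problem has a code over an alphabet exactly when the network is solvable over it. Conditioning a linear code on $Y=0$ gives a linear solution.

There is a network that is solvable over an alphabet of size $4$ but has no vector linear solution over any finite field [20]. Theorem 1 then gives (b). There is also a network that is solvable exactly over alphabets of odd size [21]. Theorem 2 with $(\lambda,\nu)=(1,n)$ then gives (c). ∎

Part (a) concerns feasible problems, as assumed in [6], and applies to every upper bound in that paper. No other computable bound can detect infeasibility up to a smaller gap.

**Theorem 5.** Let $d\in\{1,2\}$, let $0<\epsilon<1/d$, and let $C_\star$ be any of $C_{\rm bin},C,\bar C,C_{\mathbb F}$. Consider all problems if $d=1$, and fully requested problems if $d=2$. No algorithm distinguishes those with $C_\star=0$ from those with $C_\star>1/d-\epsilon$.

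*Proof.* Two properties of a matroid rank function are known to be undecidable: being $\mathbb F$-linear, for any fixed field [22], and being almost entropic [23]. Neither is affected by deleting loops and coloops.

By Example 1 and Lemma 1, $\bar C(\Pi_f)$ is at least $1/n$ if $f$ is almost entropic, and is $0$ otherwise. Likewise, $C_{\mathbb F}(\Pi_{f^*})$ is at least $1/n$ if $f$ is $\mathbb F$-linear, and is $0$ otherwise. Apply Theorem 1 with $K/(dK+n)>1/d-\epsilon$.

Appendix C constructs from $f$ a problem that has a binary code if $f$ is $\mathbb F_2$-linear, and has no code over any alphabet otherwise. Apply the feasibility case of Theorem 2 with $K/(dK+\kappa)>1/d-\epsilon$. This settles $C_{\rm bin}$ and $C$. ∎

**Corollary 1.** In the setting of Theorem 5, any algorithm that always outputs a rational upper bound on $C_\star$ outputs more than $1/d-\epsilon$ on some problem with $C_\star=0$. The smallest worst-case additive error with which an algorithm can estimate $C_\star$ is exactly $1/(2d)$.

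*Proof.* A better upper bound, or a smaller error, would contradict Theorem 5 for a sufficiently small rational $\epsilon$. For $d=1$, the constant estimate $1/2$ has error at most $1/2$. For $d=2$, output $1$ in case (a) of Theorem 3 and $1/4$ otherwise. ∎

**Remark 2.** For $C$ and $C_{\rm bin}$ we have proved one inequality in (6) and the gap statement of Theorem 2, but not equality in (6). Our constructions also use eavesdroppers. We do not know whether the gap $1/2-\epsilon$ persists when security is required only against legitimate receivers.

## Appendix A: Proof of Lemma 1

The profile of a linear encoder $Y=\sum_jL_jX_j$ is represented by the column spaces of the matrices $L_j$. Every $\mathbb F$-linear $g$ arises in this way, and the encoder uses $q^{g([n])}$ codewords. This proves the claim about $C_{\mathbb F}$.

By (2) and (E1), a limit of profiles has an almost entropic dual. If a sequence of encoders achieves rate $R$ with vanishing error and normalized leakage, a subsequence of the profiles converges. By Fano's inequality the limit $g$ is admissible, and $g([n])\le1/R$.

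Conversely, let $f=g^*$ be almost entropic. Monotonicity of $g$ gives $f(j)\le1$. Fix $\delta>0$. By (E2), there are coset variables $Z_j$ and $\tau>0$ with $|H(Z_S)/\tau-f(S)|\le\delta$ for all $S$. Taking direct powers makes $\tau$ as large as desired. Each $Z_S$ is uniform on its support, so we may label the values of each $Z_j$ in $\mathcal X=\mathbb F_2^t$, where $t=\lceil(1+\delta)\tau\rceil$.

Let $F\subseteq\mathcal X^n$ be the support of $Z$. Take $M=\lceil nt\,2^{nt}/|F|\rceil$ independent uniform translates of $F$. They fail to cover $\mathcal X^n$ with probability at most $2^{nt}e^{-nt}<1$. Fix a cover, and let $Y$ be the index of the first translate containing $X$. Counting supports gives
$$H(X_S\mid Y)\le H(Z_S),\qquad H(X_{S^c}\mid X_S,Y)\le H(Z)-H(Z_S).$$
Also $H(X\mid Y)\ge nt-\log M\ge H(Z)-\log(2nt)$. Therefore
$$0\le H(Z_S)-H(X_S\mid Y)\le\log(2nt).$$
As $\delta\to0$ and $\tau\to\infty$, the profiles tend to $g$, and $(\log M)/t\to n-f([n])=g([n])$.

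If $g$ is admissible, all leakages and all $H(X_{W_i}\mid Y,X_{A_i})$ are $o(t)$. Use each encoder on many independent blocks, and append a Slepian–Wolf hash for each receiver, with $o(t)$ bits per block in total. The error probabilities then vanish, while the length and each leakage grow by only $o(t)$ per block. Hence $\bar C\ge1/g([n])$. ∎

## Appendix B: The Feasible Problems in Theorem 4(a)

Start with the Vámos problem $\Pi_f$ of Example 1. For each $j\in[8]$, add messages $a,a',u,u',u''$ and $s_l,v_l$ for $l\in[L]$. We show the index $j$ only when needed. Each new message is requested by a party that knows all other messages. Add also

- the security pairs $(a',\{a,u\})$, $(u',\{a,u\})$, $(u',\{a,u''\})$ and $(v_l,\{a,u',s_l\})$;
- the decoding pairs $(u'',\{a,a'\})$ and $(v_l,\{a,s_1,\dots,s_{l-1}\})$.

Put $D=\{a_1,\dots,a_8\}$. Replace each original decoding pair $(j,B)$ by $(j,B\cup D)$, and each original security pair by $(j,B\cup\{a_j,a_j'\})$. Call the result $\Pi_L$.

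*Feasibility.* Assign linearly independent binary vectors to all the messages $j,a,u'',s_l$. Set $a'=u=a+j$, $u'=a$ and $v_l=s_l$ as vectors. The resulting rank function is admissible, so $C_{\rm bin}(\Pi_L)>0$.

*The S-PM bound.* For each $j$, take two new independent vectors. Assign one to $a,a'$ and all $s_l$, and the other to $u,u',u''$ and all $v_l$. The direct sum of this rank function with $f^*$ is admissible and has total rank $20$.

*The capacity.* Let $G$ be admissible, and put $\delta_j=G(a_j'\mid a_j)$. The decoding pair for $u''$ gives $G(a'\mid a,u'')=\delta_j$. Since $\{a,u''\}$ spans $u'$, we get $G(a'\mid a,u')\ge\delta_j$. Since $\{a,u\}$ spans $a'$ and $u'$, we have $G(a',u'\mid a)\le1$. Hence $G(u'\mid a)\le1-\delta_j$. The two pairs for $v_l$ now give
$$1=G(v_l\mid a,s_1,\dots,s_{l-1})\le1-\delta_j+G(s_l\mid a,s_1,\dots,s_{l-1}).$$
Summing over $l$ shows that the total rank of $G$ is at least $L\delta_j$.

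The polymatroid $g(S)=G(S\mid D)$ on $[8]$ satisfies the decoding conditions of $\Pi_f$, and $g(j\mid B)\le\delta_j$ for its security pairs. Its dual is obtained from $G^*$ by contracting the messages outside $[8]\cup D$ and restricting to $[8]$.

Suppose $\bar C(\Pi_L)$ does not tend to $0$. By Lemma 1, along a subsequence there are admissible $G$ of bounded total rank with $G^*$ almost entropic. Then every $\delta_j\to0$. A limit point of the functions $g$ is admissible for $\Pi_f$ and has an almost entropic dual, contradicting Example 1. ∎

## Appendix C: The Reduction for Binary Alphabets in Theorem 5

Let $f$ be a matroid rank function on $[n]$, with a basis $D$. We use the Fano configuration to force linearity, in the spirit of [9], [21]. The messages are $(j,\pi)$, for $j\in[n]$ and nonzero $\pi\in\mathbb F_2^3$. Those with a fixed $\pi$ form a *layer*. Let $\Phi$ consist of the $(j,\pi)$ with $j\in D$ and $\pi$ a unit vector. Impose the following rules.

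1. Within each layer, for $j\notin A$: $\ A\to j$ if $f(j\mid A)=0$, and $j\perp A$ otherwise.
2. For $\pi\ne\pi'$: $\ \{(j,\pi),(j,\pi')\}\to(j,\pi+\pi')$.
3. For $v\in\Phi$: $\ v\perp\Phi\setminus v$.

Suppose $f$ is $\mathbb F_2$-linear. Represent it by linear maps $L_j:(\mathbb F_2^t)^D\to\mathbb F_2^t$, where $L_j$ is the coordinate map for $j\in D$. Write $X_\Phi=(a_1,a_2,a_3)$. The variables $\xi_{(j,\pi)}=L_j(\sum_i\pi_ia_i)$ obey the rules, so Lemma 5 gives a binary code.

Conversely, take any code and condition on a value of $Y$. By rule 1, each layer has entropy function $f\log q$. Three layers with linearly independent indices determine all layers by rule 2. Their joint entropy is thus at least $3|D|\log q$ by rule 3, so they are independent.

We now use [9, Propositions 5 and 6]. Suppose seven finite variables are indexed by the points of the Fano plane, noncollinear triples are independent, and any two variables on a line determine the third. Then, up to relabeling, they are independent uniform elements $a_1,a_2,a_3$ of an abelian group, their three pairwise sums, and their total sum. Apply this to the seven layers. Since $a_1+a_2$ and $a_1+a_3$ determine $a_2+a_3$, comparing $(a_1,a_2,a_3)=(x,-x,-x)$ with $(0,0,0)$ gives $2x=0$. So the group is a vector space over $\mathbb F_2$.

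Fix $j$, and write its messages in the layers $a_1$, $a_2$ and $a_1+a_2$ as $\alpha(a_1)$, $\alpha'(a_2)$ and $\gamma(a_1+a_2)$. Any two of these determine the third. If $\alpha(x)=\alpha(x')$, then $\gamma$ is invariant under translation by $x+x'$, and hence so is $\alpha$. The level sets of $\alpha$ are therefore the cosets of a subspace. Thus each message of the first layer is, up to relabeling, a linear function of $a_1$. The entropy function of this layer is $f\log q$, so $f$ is $\mathbb F_2$-linear. ∎

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *Proc. IEEE INFOCOM*, 1998.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[3] S. H. Dau, V. Skachek, and Y. M. Chee, "On the security of index coding with side information," *IEEE Trans. Inf. Theory*, 2012.

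[4] L. Ong, B. N. Vellambi, P. L. Yeoh, J. Kliewer, and J. Yuan, "Secure index coding: Existence and construction," *Proc. IEEE ISIT*, 2016.

[5] Y. Liu, P. Sadeghi, N. Aboutorab, and A. Sharififar, "Secure index coding with security constraints on receivers," arXiv:2001.07296.

[6] Y. Liu, L. Ong, P. Sadeghi, N. Aboutorab, and A. Sharififar, "On converse results for secure index coding," arXiv:2105.07211.

[7] H. Sun and S. A. Jafar, "Index coding capacity: How far can one go with only Shannon inequalities?" arXiv:1303.7000.

[8] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," *Proc. IEEE FOCS*, 2011.

[9] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[10] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918, Appendix A.

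[11] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Index coding via linear programming," arXiv:1004.1379.

[12] S. A. Jafar, "Topological interference management through index coding," *IEEE Trans. Inf. Theory*, 2014.

[13] F. Matúš and L. Csirmaz, "Entropy region and convolution," arXiv:1310.5957.

[14] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, 2002.

[15] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[16] M. Effros, S. El Rouayheb, and M. Langberg, "An equivalence between network coding and index coding," *IEEE Trans. Inf. Theory*, 2015.

[17] L. Ong, J. Kliewer, B. N. Vellambi, and P. L. Yeoh, "A code equivalence between secure network and index coding," arXiv:1804.09888.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011, Ch. 16.

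[19] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, 1997.

[20] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, 2005.

[21] R. Dougherty, C. Freiling, and K. Zeger, "Unachievability of network coding capacity," *IEEE Trans. Inf. Theory*, 2006.

[22] L. Kühne and G. Yashfe, "Representability of matroids by $c$-arrangements is undecidable," arXiv:1912.06123.

[23] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.
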